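\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\A}{\alpha}
\newcommand{\T}{\theta}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}
\newcommand{\TX}{\hat\theta_X}
\newcommand{\TY}{\hat\theta_y}
\newcommand{\Y}{\mathcal{Y}}

\title{The exact effect of a few outliers on the density power divergence test\\ for parameter change in Poisson autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density power divergence test of Kang and Song (2019) is meant to detect parameter change in count time series without being misled by outliers. We ask how many outliers it can withstand in the Poisson INGARCH(1,1) model. For every tuning parameter $0<\A<1$, the largest increase of the statistic that $m\ge4$ outliers of polynomial size can produce converges to $\lfloor (m-1)^2/4\rfloor/(m-1)$. Thus five well-chosen outliers raise the asymptotic size of the 5\% test to 24\%, and fourteen force rejection. The underlying estimator, in contrast, tolerates about $n^{\A/2}$ outliers. For $\A\ge1$ the effect disappears and the test tolerates almost $\sqrt n$ outliers. Capping the observations gives the same tolerance for every $\A>0$.
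\end{abstract}

\section{Introduction}

Poisson autoregressive (AR) models, and in particular the INGARCH model of Ferland et al.\ (2006), are standard tools for series of counts. Such series often contain aberrant values (Fokianos and Fried (2010)), and many robust procedures for them are based on the density power (DP) divergence of Basu et al.\ (1998). Kang and Lee (2014) developed the minimum DP divergence estimator (MDPDE) for these models, and Kang and Song (2015) compared its values on subsamples to test for parameter change. Kang and Song (2019) then proposed a test that needs only one fit, based on partial sums of the DP score. They obtained its null limit for clean data and supported its robustness by simulation.

In this study, we ask how far the statistic of Kang and Song (2019) can be moved by replacing a given number of observations. This way of measuring robustness goes back to the resistance of tests in Ylvisaker (1977) and the finite-sample breakdown point of Donoho and Huber (1983). One might expect the test to be as resistant as the estimator from which it is built. It is not.

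The reason lies in the Poisson variance. An observation that is within a few standard deviations of a large fitted intensity $\la$ has DP loss of order $\la^{-\A/2}$, but DP score of order $\la^{(1-\A)/2}$. For $0<\A<1$, such an observation hardly changes the objective function and yet can dominate the partial sums of the score. In an autoregression, one outlier creates the large intensity and later outliers can exploit it. We determine the resulting worst case exactly. It depends neither on $\A\in(0,1)$ nor on the true parameter.

Several earlier studies are related to ours. In linear regression, well-fitted leverage points are known to give redescending estimators an unbounded influence function and a maximum bias of order $\sqrt\epsilon$ under a contamination fraction $\epsilon$; see Yohai and Zamar (1997). Our construction borrows this idea, and we find the order $\epsilon^{1/(2-\A)}$ for the MDPDE. Muler and Yohai (2008) discussed the propagation of an outlier through a GARCH recursion. Jana et al.\ (2025) studied the asymptotic breakdown point of the MDPDE for independent data, including Poisson regression. The preprint arXiv:2512.12946 analyzes how large additive outliers affect non-robust CUSUM tests in GARCH models. We know of no earlier calculation of the worst-case size of a DP divergence test for parameter change.

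Section 2 recalls the MDPDE and gives its maximum bias. Section 3 contains the results for the test, and Section 4 evaluates them numerically. Section 5 concludes. The proofs are collected in the Appendix.

\section{MDPDE for Poisson AR models with outliers}

Let $\{X_t\}$ be the stationary solution of the INGARCH(1,1) model
\[
X_t\mid\mathcal F_{t-1}\sim \mathrm{Poisson}(\la_t),\qquad \la_t=w_0+a_0\la_{t-1}+b_0X_{t-1}.
\]
The null hypothesis of no change is thus in force. We make the following assumptions throughout.
\begin{enumerate}
\item[\bf A1.] $\Theta$ is a compact subset of $\{(w,a,b):w,a,b>0,\ a+b<1\}$, and $\T_0=(w_0,a_0,b_0)$ is an interior point of $\Theta$.
\item[\bf A2.] The tuning parameter $\A>0$ is fixed. We write $\nu=\max(1-\A,0)/2$.
\end{enumerate}

For data $y=(y_1,\dots,y_n)$, let $\la_1(\T;y)$ be a fixed positive constant and put $\la_t(\T;y)=w+a\la_{t-1}(\T;y)+by_{t-1}$ for $t\ge2$. With $p_\la(x)=e^{-\la}\la^x/x!$ and $A(\la)=\sum_{x\ge0}p_\la(x)^{1+\A}$, define
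\[
l_t(\T;y)=A\big(\la_t(\T;y)\big)-\Big(1+\frac1\A\Big)p_{\la_t(\T;y)}(y_t)^\A,\qquad H(\T;y)=\sum_{t=1}^nl_t(\T;y).
\]
The MDPDE $\TY$ is a global minimizer of $H(\cdot\,;y)$ on $\Theta$. Our results hold for any choice of minimizer. We write $\pa$ for differentiation in $\T$ and set
\[
s_t(y)=\pa l_t(\TY;y),\qquad S_k=\frac1{\sqrt n}\sum_{t\le k}s_t(X).
\]
The letters $c$ and $C$ denote positive constants, and $L_n$ denotes a quantity of the form $C(\log n)^C$. All three may change from line to line.

We need the following facts about the clean sample.
\begin{enumerate}
\item[\bf F1.] $H(\T;X)/n$ converges in probability, uniformly on $\Theta$, to a continuous function whose only minimizer is $\T_0$.
\item[\bf F2.] There is a closed ball $U\subset\Theta$ centered at $\T_0$ such that, with probability tending to one, $\pa^2H(\T;X)\succeq cnI_3$ on $U$ and $\sum_t\sup_{U}\|\pa^2l_t(\T;X)\|\le Cn$.
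\item[\bf F3.] $\sqrt n(\TX-\T_0)$ has a nondegenerate normal limit. The matrix $n^{-1}\sum_ts_t(X)s_t(X)^T$ converges in probability to a positive definite $K$, and $S_{[n\cdot]}$ converges weakly to $K^{1/2}B_3^o$. Here $B_d^o$ is a standard $d$-dimensional Brownian bridge.
\item[\bf F4.] $\max_{t\le n}X_t\le\log^2n$ with probability tending to one.
\end{enumerate}
For {\bf F1} and the normal limit, see Kang and Lee (2014). {\bf F2} follows from the ergodic theorem, the positive definiteness of the expected Hessian, and Lemmas 2 and 3 of Kang and Song (2019). The rest of {\bf F3} is their Theorem 2 and Remark 2. For {\bf F4}, note that
\[
Ee^{s\la_t}=e^{sw_0}E\exp\{(a_0s+e^{b_0s}-1)\la_{t-1}\},
\]
and that $a_0s+e^{b_0s}-1\le\varrho s$ for some $\varrho<1$ and all small $s>0$. Iteration from a fixed start and Fatou's lemma show that $\la_t$, and hence $X_t$, has a finite exponential moment.

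Let $\Y(m,M)$ be the set of samples obtained from $X=(X_1,\dots,X_n)$ by replacing at most $m$ observations with integers in $[0,M]$. We always assume that $\log^2n\le M\le n^\kappa$ for some fixed $\kappa$.

\begin{theorem}\label{thm1}
Let $1\le m\le n^\beta$ with $\beta<1$, and put $\delta_n=\max_{y\in\Y(m,n^\kappa)}\|\TY-\TX\|$. With probability tending to one,
\[
\delta_n\le L_n\,(m/n)^{1/(2-\min(\A,1))}.
\]
If $\A<1$, $\kappa>1/(1-\A)$ and $m\ge2$, then also $\delta_n\ge c\,(m/n)^{1/(2-\A)}$ with probability tending to one.
\end{theorem}

\begin{remark}
For $\A<1$, the MDPDE therefore keeps its limiting distribution under $n^\beta$ outliers if $\beta<\A/2$, and can lose it if $\beta>\A/2$.
\end{remark}

\section{DP divergence based test with outliers}

With the covariance estimator in their Remark 2, the statistic of Kang and Song (2019) is
\[
T_n^\A(y)=\max_{1\le k\le n}\Big(\sum_{t\le k}s_t(y)\Big)^T\Big(\sum_{t=1}^ns_t(y)s_t(y)^T\Big)^{-1}\Big(\sum_{t\le k}s_t(y)\Big).
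\]
By {\bf F3}, $T_n^\A(X)$ converges in distribution to $\sup_s\|B_3^o(s)\|^2$.

Let $m\ge2$ be fixed. For $y\in\Y(m,n^\kappa)$, let $I$ be a set of $m$ indices outside which $y$ and $X$ agree, and put $z_t=s_t(y)/\sqrt n$ for $t\in I$. Lemma \ref{Lm3} in the Appendix shows that, uniformly in $k$ and $y$,
\begin{equation}\label{exp}
\frac1{\sqrt n}\sum_{t\le k}s_t(y)=S_k+\sum_{t\in I,\,t\le k}z_t+o_P(1),\qquad
\frac1n\sum_{t=1}^ns_t(y)s_t(y)^T=K+\sum_{t\in I}z_tz_t^T+o_P(1).
\end{equation}
The vectors $z_t$ may be very large, but they are restricted in two ways. The earliest outlier is compared with an ordinary intensity, so its $z_t$ is negligible. The other $r=m-1$ vectors sum to $o_P(1)$, because the scores sum to zero at the estimator.

Let $Z$ be the $3\times r$ matrix of these $r$ vectors, in time order. If $j$ of them occur by time $k$, their partial sum is $Z\chi+o_P(1)$, where
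\begin{equation}\label{chi}
\chi_i=1\{i\le j\}-\frac jr,\qquad \|\chi\|^2=\frac{j(r-j)}r\le q_m:=\frac{\lfloor(m-1)^2/4\rfloor}{m-1}.
\end{equation}
For every vector $S$, completing the square gives
\begin{equation}\label{var}
(S+Z\chi)^T(K+ZZ^T)^{-1}(S+Z\chi)=\max_{x\in\mathbb R^3}\big\{2x^TS-x^TKx+\|\chi\|^2-\|Z^Tx-\chi\|^2\big\}.
\end{equation}
The right side is at most $S^TK^{-1}S+\|\chi\|^2$, whatever the size of $Z$. Absorbing the errors of (\ref{exp}) into $S$ and $K$, we obtain
\begin{equation}\label{upper}
\max_{y\in\Y(m,n^\kappa)}T_n^\A(y)\le T_n^\A(X)+q_m+o_P(1).
\end{equation}

It remains to decide whether this bound is attained. The first result describes when the outliers have no effect at all.

\begin{theorem}\label{thm2}
Suppose that $m\le2$, or that $mM^\nu\le n^\beta$ for some $\beta<1/2$. Then
\[
\max_{y\in\Y(m,M)}\big|T_n^\A(y)-T_n^\A(X)\big|=o_P(1).
\]
\end{theorem}

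For $\A\ge1$ this allows $n^\beta$ outliers of any polynomial size. For $\A<1$ it allows a fixed number of outliers of size $n^\kappa$ with $\kappa<1/(1-\A)$. Our main result shows that this exponent is sharp and identifies the worst case beyond it. The difficulty is that the $z_t$ cannot be chosen freely, since they are evaluated at the global minimizer of the contaminated objective function.

Let $T_n^{w}=\max_kS_{k,1}^2/K_{11}$ be the clean statistic that uses only the score for $w$.

\begin{theorem}\label{thm3}
Let $0<\A<1$ and $\kappa>1/(1-\A)$, and let $m\ge4$ be fixed. Then
\begin{equation}\label{main}
\max_{y\in\Y(m,n^\kappa)}T_n^\A(y)=T_n^\A(X)+\frac{\lfloor(m-1)^2/4\rfloor}{m-1}+o_P(1)
\end{equation}
and
\begin{equation}\label{mask}
T_n^w-o_P(1)\le\min_{y\in\Y(m,n^\kappa)}T_n^\A(y)\le\max\{T_n^w,2/3\}+o_P(1).
\end{equation}
Consequently, for every critical value $x>2/3$,
\begin{align*}
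P\big(T_n^\A(y)>x\text{ for some }y\in\Y(m,n^\kappa)\big)&\to P\big(\sup\nolimits_s\|B_3^o(s)\|^2>x-q_m\big),\\
P\big(T_n^\A(y)>x\text{ for all }y\in\Y(m,n^\kappa)\big)&\to P\big(\sup\nolimits_sB_1^o(s)^2>x\big).
\end{align*}
\end{theorem}

As usual in breakdown analysis, the outliers in Theorem \ref{thm3} depend on the sample. This dependence is necessary.

\begin{theorem}\label{thm4}
Let $m$ be fixed and $y=X+\omega$, where $\omega$ is independent of $X$ and has at most $m$ nonzero entries, all integers in $[0,n^\kappa]$. Then $T_n^\A(y)=T_n^\A(X)+o_P(1)$ for every $\A>0$.
\end{theorem}

\begin{remark}
Statements (\ref{main}) and (\ref{mask}) remain true under any alternatives contiguous to the null hypothesis. By (\ref{mask}), four outliers can then remove all evidence of a change except that carried by the score for $w$.
\end{remark}

\begin{remark}\label{cap}
There is a simple remedy: compute the test from the capped data $\min(y_t,\lceil\log^2n\rceil)$. By {\bf F4}, this leaves a clean sample unchanged with probability tending to one. By Theorem \ref{thm2}, the capped test is asymptotically unaffected by $n^\beta$ outliers of arbitrary size, for all $\A>0$ and $\beta<1/2$. Any larger cap of order $n^{o(1)}$ also works.
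\end{remark}

\begin{remark}
The exponent $1/2$ in Remark \ref{cap} cannot be improved, by a standard coupling. Write $X_t=N_t(\la_t)$ with independent unit Poisson processes $N_t$. Use the same $N_t$ to generate a series $X'$ whose intercept rises by $h/\sqrt n$ at some time. Then $X_t'\ge X_t$ and $E(X_t'-X_t)\le h/\{\sqrt n(1-a_0-b_0)\}$, so the two samples differ in $O_P(\sqrt n)$ places. Hence a test that is unaffected by $m$ outliers with $m/\sqrt n\to\infty$ has only trivial power against these local alternatives.
\end{remark}

\section{Numerical results}

The limits in Theorem \ref{thm3} can be evaluated without simulation, using the formula
\[
P\big(\sup\nolimits_s\|B_3^o(s)\|^2>x\big)=2\sum_{k\ge1}(4k^2x-1)e^{-2k^2x},\qquad x>0;
\]
see Kiefer (1959) and Pitman and Yor (1999). The 5\% critical value is $3.053$. Table \ref{tab1} gives the worst-case sizes. Since $q_{14}>3.053$, fourteen outliers force rejection. In the other direction, four outliers can reduce the limiting rejection probability to $0.0045$.

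\begin{table}[h]
\centering
\caption{Limiting worst-case size of the 5\% test with $m$ outliers of size at most $n^\kappa$.}\label{tab1}
\begin{tabular}{lccccccc}
\toprule
$m$ & 2 & 4 & 5 & 7 & 9 & 11 & 14\\
$q_m$ & 0 & 2/3 & 1 & 3/2 & 2 & 5/2 & 42/13\\
\midrule
$0<\A<1$, $\kappa>1/(1-\A)$ & 0.050 & 0.145 & 0.238 & 0.467 & 0.789 & 0.992 & 1\\
$\A\ge1$, any $\kappa$ & 0.050 & 0.050 & 0.050 & 0.050 & 0.050 & 0.050 & 0.050\\
\bottomrule
\end{tabular}
\end{table}

These figures do not conflict with the simulations of Kang and Song (2019). Their contaminating shocks have mean at most 20 and are drawn independently of the series. For comparison, at $n=500$ the scale $n^{1/(1-\A)}$ is about $1{,}000$ for $\A=0.1$ and about $7{,}000$ for $\A=0.3$.

\section{Conclusion}

We determined the largest effect of a fixed number of outliers on the DP divergence test in the INGARCH(1,1) model. For $0<\A<1$, each outlier after the first adds about $1/4$ to the statistic, although the estimator does not move on the $n^{-1/2}$ scale. Taking $\A\ge1$, or capping the data, removes this effect.

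Some cases remain open. For $m=3$ and for $\kappa=1/(1-\A)$ we have the bound (\ref{upper}) but no matching construction. We have not treated higher-order or nonlinear models, or uncapped outliers of more than polynomial size.

\section{Appendix}

We work on the events in {\bf F2} and {\bf F4}. All intensities are bounded below by a constant $\underline\la>0$.

\begin{lemma}\label{Lm1}
Let $\la\ge\underline\la$, $x\in\mathbb N_0$ and $\xi=(x-\la)/\sqrt\la$. For fixed $\gamma>0$ and $0\le j\le3$,
\begin{equation}\label{p1}
|\pa_\la^jp_\la(x)^\gamma|\le C\la^{-(\gamma+j)/2}e^{-c|\xi|}.
\end{equation}
Moreover,
\begin{equation}\label{p2}
p_\la(x)^\A\le C(1+x)^{-\A/2},\qquad \la|\pa_\la p_\la(x)^\A|\le C\min(\la,1+x)^\nu,\qquad \la^2|\pa_\la^2p_\la(x)^\A|\le C(1+x).
\end{equation}
The function $A$ and its first three derivatives are bounded, and
\begin{equation}\label{p3}
\la|A'(\la)|\le C,\qquad \la^2|A''(\la)|\le C\la^\nu.
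\end{equation}
\end{lemma}

\begin{proof}
Write $p_\la(x)=p_x(x)e^{-\Delta(x,\la)}$, where $\Delta(x,\la)=\la-x+x\log(x/\la)$. Stirling's formula gives $p_x(x)\le C(1+x)^{-1/2}$. Also
\[
\Delta(x,\la)\ge\frac{(x-\la)^2}{2\max(x,\la)}\ge c|\xi|-C.
\]
If $x\ge\la/2$, it follows that $p_\la(x)\le C\la^{-1/2}e^{-c|\xi|}$. If $x<\la/2$, then $\Delta\ge\la/8$, and half of the exponent supplies the factor $\la^{-1/2}$. Since $|\pa^j_\la\log p_\la(x)|\le C(1+|\xi|)\la^{-j/2}$ for $1\le j\le3$, (\ref{p1}) follows. It implies (\ref{p2}), because $|\xi|\ge c\sqrt{\max(x,\la)}$ unless $x/2\le\la\le2x$. As $\sum_xe^{-c|\xi|}\le C\sqrt\la$, it also shows that $A$ and its first three derivatives are bounded.

The bounds (\ref{p3}) need a cancellation. Put $\psi(u)=u^{1+\A}-1-(1+\A)(u-1)$. The identity $xp_\la(x)/\la=p_\la(x-1)$ yields
\[
-A'(\la)=\sum_{x\ge0}p_\la(x)^{1+\A}\psi(x/\la).
\]
Here $0\le\psi(x/\la)\le C(1+|\xi|)^{2+\A}/\la$ and $|\pa_\la\{\psi(x/\la)\}|\le C(1+|\xi|)^{2+\A}\la^{-3/2}$. By (\ref{p1}), we get $|A'|\le C\la^{-1-\A/2}$ and, after one more differentiation, $|A''|\le C\la^{-(3+\A)/2}$.
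\end{proof}

For $y\in\Y(m,M)$ and a set $I$ of $m$ indices outside which $y=X$, define
\[
u_t(\T)=-\Big(1+\frac1\A\Big)p_{\la_t(\T;y)}(y_t)^\A\quad(t\in I),\qquad g_t(\T;y)=l_t(\T;y)-1\{t\in I\}u_t(\T),
\]
and let $G(\T;y)=\sum_tg_t(\T;y)$. The entries $y_t$ with $t\in I$ enter $G$ only through the intensities. Hence $G$ is also defined when these entries are real numbers in $[0,M]$, and parts (i)--(iii) below cover that case.

\begin{lemma}\label{Lm2}
Uniformly in $y$ and $\T\in\Theta$, the following bounds hold.
\begin{enumerate}
\item[(i)] $|G(\T;y)-H(\T;X)|+\sum_t\|\pa g_t(\T;y)-\pa l_t(\T;X)\|\le mL_n$.
\item[(ii)] $\|\pa^2G(\T;y)-\pa^2H(\T;X)\|\le mL_nM^\nu$.
\item[(iii)] Multiplying each $y_t$, $t\in I$, by a factor in $[1-\epsilon,1+\epsilon]$, where $\epsilon\le1/2$, changes $G(\T;y)$ by at most $nL_n\epsilon$.
\item[(iv)] For $t\in I$, we have $\|\pa g_t\|\le L_n$, $|u_t|\le C(1+y_t)^{-\A/2}$ and $\|\pa u_t\|\le L_n\min\{\la_t(\T;y),1+y_t\}^\nu$.
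\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\la_t(\T;y)=a^{t-1}\la_1+w\sum_{j=0}^{t-2}a^j+b\sum_{s<t}a^{t-1-s}y_s.
\]
Choose $d=\lceil C\log n\rceil$ so that $n^\kappa\sum_{j\ge d}j^2a^{j-2}\le n^{-3}$ on $\Theta$. Separating the lags below $d$ from the others gives
\begin{equation}\label{dl}
\la_t\le CM,\qquad \|\pa\la_t\|+\|\pa^2\la_t\|\le L_n\la_t.
\end{equation}
For the clean sample, $\la_t(\T;X)\le L_n$. Thus $l_t(\T;X)$ and its first two derivatives are bounded by $L_n$.

Let $B=\{t:0\le t-s\le d\text{ for some }s\in I\}$, so that $|B|\le mL_n$. For $t\notin B$, the functions $\la_t(\cdot\,;y)$ and $\la_t(\cdot\,;X)$ differ by at most $Cn^{-3}$, and so do their first two derivatives. The loss has three bounded derivatives in $\la$. These indices therefore contribute at most $L_nn^{-2}$ to (i) and (ii).

For every $t$ we can write $g_t=F_t(\la_t)$, where $F_t(\la)=A(\la)-(1+1/\A)p_\la(X_t)^\A1\{t\notin I\}$. By (\ref{p2}), (\ref{p3}) and {\bf F4},
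\[
|F_t|\le C,\qquad \la|F_t'|\le L_n,\qquad \la^2|F_t''|\le L_n\la^\nu.
\]
With (\ref{dl}), this gives $\|\pa g_t\|\le L_n$ and $\|\pa^2g_t\|\le L_nM^\nu$. Summing over $B$ proves (i) and (ii). In (iii), each intensity is multiplied by a factor in $[1-\epsilon,1+\epsilon]$, and we use $\la|F_t'|\le L_n$. The remaining bounds in (iv) follow from (\ref{p2}) and (\ref{dl}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{Lm2}, $\sup_\T|H(\T;y)-H(\T;X)|\le mL_n=o(n)$. Hence {\bf F1} shows that $\TY\to\T_0$ in probability, uniformly in $y$. We may therefore assume that $\TY$ and $\TX$ are interior to $U$. Put $\delta=\|\TY-\TX\|$. From $H(\TY;y)\le H(\TX;y)$, {\bf F2} and Lemma \ref{Lm2}, we obtain
\begin{equation}\label{basic}
cn\delta^2\le mL_n\delta+L_n\sum_{t\in I}\min\big\{(1+y_t)^{-\A/2},\ \delta(1+y_t)^\nu\big\}.
\end{equation}
If $\A\ge1$, each minimum is at most $\delta$. If $\A<1$, it is at most $\delta^\A$, since $\min(P,Q)\le P^{1-\A}Q^\A$. This proves the upper bound.

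For the lower bound, put $\epsilon=c_1(m/n)^{1/(2-\A)}$ and $M=\lceil(C_1/\epsilon)^2\rceil$, with constants $c_1$ and $C_1$ to be chosen. As $2/(2-\A)<1/(1-\A)$, we have $M\le n^\kappa$ for large $n$. Let $\T'=\TX+(0,0,\epsilon)$ and let $b'$ be its last coordinate. Choose $\lfloor m/2\rfloor$ pairs of times $(s,s+1)$, spaced $2d$ apart, and set $y_s=M$ and $y_{s+1}=\lfloor b'M\rfloor$. Let $I$ consist of these times. Uniformly in $\T$,
\[
\la_s(\T;y)\le L_n,\qquad \la_{s+1}(\T;y)=bM+O(L_n).
\]
In particular $\|\pa u_s\|\le L_n$, and Stirling's formula gives $u_{s+1}(\T')\le-cM^{-\A/2}$.

If $\|\T-\TX\|\le\epsilon/2$, then $|y_{s+1}-\la_{s+1}(\T;y)|\ge\epsilon M/3$. So (\ref{p1}) gives $|u_{s+1}(\T)|\le Ce^{-cC_1}M^{-\A/2}$. Fix $C_1$ large. For all such $\T$,
\[
H(\T';y)-H(\T;y)\le Cn\epsilon^2+mL_n\epsilon-cm\epsilon^\A .
\]
Here $n\epsilon^2=c_1^{2-\A}m\epsilon^\A$ and $L_n\epsilon^{1-\A}\to0$. The right side is negative when $c_1$ is small. Thus no minimizer lies within $\epsilon/2$ of $\TX$.
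\end{proof}

\begin{lemma}\label{Lm3}
Suppose that $m$ is fixed, or that $mM^\nu\le n^\beta$ with $\beta<1/2$. Then (\ref{exp}) holds uniformly in $k$ and $y\in\Y(m,M)$. Also $z_{\min I}=o_P(1)$ and $\sum_{t\in I}z_t=o_P(1)$, uniformly in $y$.
\end{lemma}

\begin{proof}
In both cases $\sqrt n\|\TY-\TX\|=o_P(1)$ uniformly. In the first this follows from Theorem \ref{thm1}. In the second, (\ref{basic}) gives $\delta\le mL_nM^\nu/n$. By Lemma \ref{Lm2}(i) and {\bf F2},
\[
\sum_{t=1}^n\big\|s_t(y)1\{t\notin I\}-s_t(X)\big\|\le mL_n+Cn\|\TY-\TX\|=o_P(\sqrt n).
\]
This proves the first part of (\ref{exp}). The squares of the same norms sum to $o_P(n)$, so the second part follows from {\bf F3} and the Cauchy--Schwarz inequality.

At $t=\min I$ we have $\la_t(\T;y)=\la_t(\T;X)\le L_n$. Hence $\|s_t(y)\|\le L_n$ by Lemma \ref{Lm2}(iv). Finally, both estimators are interior points, so $\sum_ts_t(y)=0$ and $S_n=0$. Taking $k=n$ in (\ref{exp}) gives $\sum_{t\in I}z_t=o_P(1)$.
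\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By (\ref{exp}), it suffices to show that $\sum_{t\in I}\|z_t\|=o_P(1)$ uniformly. For $m\le2$ this follows from the last two assertions of Lemma \ref{Lm3}. Otherwise, Lemma \ref{Lm2}(iv) bounds the sum by $mL_nM^\nu/\sqrt n\to0$.
\end{proof}

The next lemma shows that prescribed values of $z_t$ can be produced. Consider times $t_0<t_1<\dots<t_r$ in $\{1,\dots,n\}$. Their gaps are fixed, but $t_0$ may depend on $X$. Put $\mu_0=1$ and, for $1\le i\le r$, define $\mu_i$ and $\rho_i$ by
\[
\mu_i=b_0\sum_{l<i}a_0^{t_i-1-t_l}\mu_l,\qquad \mu_i\rho_i=b_0\sum_{l<i}(t_i-1-t_l)a_0^{t_i-2-t_l}\mu_l.
\]
For $i\ge1$ these satisfy $\mu_{i+1}=(a_0+b_0)a_0^{t_{i+1}-t_i-1}\mu_i$, so that $0<\mu_i<1$. They also satisfy
\begin{equation}\label{rho}
\rho_1=\frac{t_1-t_0-1}{a_0},\qquad \rho_{i+1}=\frac{1+a_0\rho_i}{a_0+b_0}+\frac{t_{i+1}-t_i-1}{a_0}.
\end{equation}
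Let $v_i=(0,\rho_i,1/b_0)^T$.

\begin{lemma}\label{Lm4}
Let $0<\A<1$ and $\kappa>1/(1-\A)$, and suppose that $\rho_1,\dots,\rho_r$ are not all equal. Let $\zeta_1,\dots,\zeta_r$ be $O_P(1)$ functions of $X$ with $\sum_i\zeta_iv_i=0$. Then there is a sample $y\in\Y(r+1,n^\kappa)$, with $I=\{t_0,\dots,t_r\}$, such that
\[
z_{t_i}=\zeta_iv_i+o_P(1),\qquad 1\le i\le r.
\]
\end{lemma}

\begin{proof}
We may assume that the $\zeta_i$ are bounded. Decreasing $\kappa$ if necessary, we may also assume that $1<\kappa(1-\A)<2$. Put
\[
M=\lfloor n^\kappa\rfloor,\qquad N=\sqrt n\,M^{\A/2},\qquad \gamma_i=\frac{(2\pi\mu_i)^{\A/2}}{1+\A}.
\]
Then
\begin{equation}\label{rates}
N=o(\sqrt M),\qquad L_nM^\nu=o(n),\qquad nL_n/M=o(M^{-\A/2}).
\end{equation}

\emph{Step 1: choice of the outliers.} For $\vartheta\in U$, define a real-valued sample $y(\vartheta)$ that equals $X$ outside $I$ by $y_{t_0}(\vartheta)=M$ and, recursively,
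\[
y_{t_i}(\vartheta)=\la_{t_i}(\vartheta;y(\vartheta))-N\gamma_i\zeta_i,\qquad 1\le i\le r.
\]
Then $y_{t_i}(\vartheta)=M\mu_i(\vartheta)+O(N)$, where $\mu_i(\vartheta)$ is $\mu_i$ with $\vartheta$ in place of $\T_0$. So these entries lie in $[cM,M]$ for large $n$.

By {\bf F2}, Lemma \ref{Lm2}(ii) and (\ref{rates}), the Hessian of $G(\cdot\,;y(\vartheta))$ is at least $cnI_3$ on $U$. Its minimizer on $U$ is therefore unique and continuous in $\vartheta$. Brouwer's theorem gives a point $\T^*\in U$ that minimizes $G(\cdot\,;y(\T^*))$ on $U$. By {\bf F2} and Lemma \ref{Lm2}(i), $\|\T^*-\TX\|\le L_n/n$. Hence $\T^*\to\T_0$ in probability.

Let $y$ be obtained from $y(\T^*)$ by rounding down. Then
\begin{equation}\label{tune}
\la_{t_i}(\T^*;y)-y_{t_i}=N\gamma_i\zeta_i+O(1),\qquad y_{t_i}/M=\mu_i+o_P(1).
\end{equation}
By Lemma \ref{Lm2}(iii) and (\ref{rates}), rounding changes $G$ by $o(M^{-\A/2})$. Therefore, uniformly on $U$,
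\begin{equation}\label{well}
G(\T;y)-G(\T^*;y)\ge-o(M^{-\A/2}).
\end{equation}

\emph{Step 2: the global minimizer fits the outliers.} With $\Delta$ as in the proof of Lemma \ref{Lm1}, put $\Delta_i(\T)=\Delta(y_{t_i},\la_{t_i}(\T;y))\ge0$. For $i\ge1$, we have $u_{t_i}(\T)=-P_ie^{-\A\Delta_i(\T)}$, where $P_i$ is free of $\T$ and of exact order $M^{-\A/2}$. By (\ref{tune}), $\Delta_i(\T^*)=O(N^2/M)=o(1)$. Since $\la_{t_0}\le L_n$ and $y_{t_0}=M$, (\ref{p1}) gives $\sup_\T|u_{t_0}(\T)|=o(M^{-\A/2})$.

By Theorem \ref{thm1}, $\TY\to\T_0$ in probability. So the inequality $H(\TY;y)\le H(\T^*;y)$ and (\ref{well}) imply
\[
\sum_{i=1}^rP_i\big(1-e^{-\A\Delta_i(\TY)}\big)=o_P(M^{-\A/2}).
\]
Every term is nonnegative, so $\Delta_i(\TY)=o_P(1)$ for each $i$. Stirling's formula now gives
\begin{equation}\label{weight}
(1+\A)\,p_{\la_{t_i}(\TY;y)}(y_{t_i})^\A=\gamma_i^{-1}M^{-\A/2}(1+o_P(1)).
\end{equation}

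\emph{Step 3: the scores.} The function $\la_{t_i}(\T;y)$ equals $b\sum_{l<i}a^{t_i-1-t_l}y_{t_l}$ up to a remainder that is $O(L_n)$ together with its gradient. Also $\pa_w\la_{t_i}=O(1)$. By (\ref{tune}), uniformly on the segment from $\T^*$ to $\TY$,
\[
\la_{t_i}=M(\mu_i+o_P(1)),\qquad \pa\la_{t_i}=M(\mu_iv_i+o_P(1)).
\]
Write $\TY-\T^*=(h_1,h_2,h_3)^T$ and $\eta=(M/N)(0,h_2,h_3)^T$. The mean value theorem and (\ref{tune}) yield
\[
\la_{t_i}(\TY;y)-y_{t_i}=N\big\{\gamma_i\zeta_i+\mu_iv_i^T\eta+o_P(1)(1+\|\eta\|)\big\}.
\]
By Lemma \ref{Lm2}(iv), $s_{t_i}(y)=\pa u_{t_i}(\TY)+O(L_n)$, where
\[
\pa u_t=(1+\A)\,p_{\la_t}(y_t)^\A\,(\la_t-y_t)\,\frac{\pa\la_t}{\la_t}.
\]
Using (\ref{weight}), we conclude that
\[
z_{t_i}=\Big(\zeta_i+\frac{\mu_i}{\gamma_i}v_i^T\eta\Big)v_i+o_P(1)(1+\|\eta\|).
\]
These vectors sum to $o_P(1)$ by Lemma \ref{Lm3}, and $\sum_i\zeta_iv_i=0$. Hence
\[
\sum_{i=1}^r\frac{\mu_i}{\gamma_i}v_iv_i^T\,\eta=o_P(1)(1+\|\eta\|).
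\]
Since the $\rho_i$ are not all equal, the matrix on the left is positive definite on the plane of the last two coordinates. Thus $\eta=o_P(1)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
In view of (\ref{upper}), only the lower bound in (\ref{main}) needs proof. Put $r=m-1\ge3$ and define $\chi$ by (\ref{chi}) with $j=\lfloor r/2\rfloor$. Then $\|\chi\|^2=q_m$ and $\chi_{r-1}=\chi_r$.

We first choose the gaps. Fix $0<\epsilon<\min(1,b_0/a_0)$ and let $f=(1,\dots,1,1+\epsilon,1-\epsilon)\in\mathbb R^r$. The vectors $\mathbf 1$ and $f$ are linearly independent, and both are orthogonal to $\chi$. Also $1/f_{i+1}>a_0/\{(a_0+b_0)f_i\}$ for all $i<r$. So for every large $J$, recursion (\ref{rho}) lets us choose the gaps one after another so that
\[
|\rho_i-J/f_i|\le1/a_0,\qquad 1\le i\le r.
\]
Let $\chi^J$ be the projection of $\chi$ onto the orthogonal complement of $\mathbf 1$ and $(J/\rho_i)_{i\le r}$. The latter vector tends to $f$, so $\chi^J\to\chi$ as $J\to\infty$.

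Next we choose the location. Let $k^*$ maximize $S_k^TK^{-1}S_k$, and put $x=K^{-1}S_{k^*}$. Almost surely, the Bessel bridge $\|B_3^o\|$ attains its maximum at a unique time $\sigma\in(0,1)$ (Pitman and Yor (1996)). By {\bf F3}, $(k^*/n,x)$ converges in distribution to $(\sigma,K^{-1/2}B_3^o(\sigma))$. The vector $B_3^o(\sigma)$ is nonzero and has a rotation invariant law. Therefore $x=O_P(1)$ and $1/x_2=O_P(1)$. Place the block so that $t_j=k^*$; it lies inside the sample with probability tending to one.

For fixed $J$, set $\zeta_i=\chi_i^J/(\rho_ix_2)$. Then $\sum_i\zeta_i=\sum_i\zeta_i\rho_i=0$, so Lemma \ref{Lm4} applies. For the resulting sample,
\[
(Z^Tx)_i=\chi_i^J\Big(1+\frac{x_3}{b_0\rho_ix_2}\Big)+o_P(1).
\]
Using (\ref{exp}) at $k=k^*$ and inserting $x$ in (\ref{var}), we get
\[
T_n^\A(y)\ge T_n^\A(X)+q_m-\|Z^Tx-\chi\|^2+o_P(1).
\]
The term $\|Z^Tx-\chi\|$ tends to zero in probability as $n\to\infty$ and then $J\to\infty$. This proves (\ref{main}).

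We turn to (\ref{mask}). The first coordinate of $s_t(y)$ is bounded, because $\pa_w\la_t$ and the derivative of the loss in $\la$ are bounded. So the first coordinate of each $z_t$ is $O(n^{-1/2})$. The lower bound follows from (\ref{exp}) and the inequality $S^TV^{-1}S\ge S_1^2/V_{11}$, which holds for every positive definite $V$.

For the upper bound, take $r=3$ and $t_i=i+1$. By (\ref{rho}), $\rho_1<\rho_2<\rho_3$. Hence there is a vector $\zeta^0$ without zero entries such that $\sum_i\zeta_i^0v_i=0$. The columns of $Z_0=(\zeta_i^0v_i)_{i\le3}$ span the plane of the last two coordinates. Apply Lemma \ref{Lm4} with $\zeta=J\zeta^0$.

For $k<4$ we have $S_k=o_P(1)$, so by (\ref{var}) the quadratic form at $k$ is at most $q_4+o_P(1)=2/3+o_P(1)$. For $k\ge4$ it equals
\[
S_k^T(K+J^2Z_0Z_0^T)^{-1}S_k+o_P(1),
\]
uniformly in $k$. As $J\to\infty$, the inverse matrix tends to $\mathrm{diag}(1/K_{11},0,0)$. This proves (\ref{mask}). The two limiting probabilities now follow from {\bf F3}.
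\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
After a slight increase of $\kappa$, we have $y\in\Y(m,n^\kappa)$. By Theorem \ref{thm2} we may take $\A<1$, and by conditioning we may take $\omega$ nonrandom. In view of Lemma \ref{Lm3}, it suffices to show that $P(\|z_t\|>\epsilon)\to0$ for each $t\in I$ and $\epsilon>0$.

Write $\la_t(\T;y)=\la_t(\T;X)+f(\T)$, where $f(\T)=b\sum_{s<t}a^{t-1-s}\omega_s$ is nonrandom. On the event $\|z_t\|>\epsilon$, the bounds (\ref{p1}) and (\ref{dl}) force $\la_t(\TY;y)\ge n^{1/(1-\A)}/L_n$ and $|\xi|\le C\log n$. Therefore
\[
\omega_t\ge n^{1/(1-\A)}/L_n,\qquad |f(\TY)-\omega_t|\le L_n\sqrt{\omega_t}=o(\omega_t/\sqrt n).
\]
As in (\ref{dl}), $\|\pa f\|+\|\pa^2f\|\le L_n(1+f)$. With probability tending to one, $\|\TY-\T_0\|\le L_n/\sqrt n$ and $\|\TY-\TX\|\le L_nn^{-1/(2-\A)}$. On the event considered, it follows that $f(\T_0)/\omega_t\to1$ and, by Taylor's theorem,
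\[
\pa f(\T_0)^T(\TX-\T_0)=\omega_t-f(\T_0)+o\big(f(\T_0)/\sqrt n\big).
\]
Since $\|\pa f(\T_0)\|\ge f(\T_0)/b_0$, the vector $\sqrt n(\TX-\T_0)$ lies within $o(1)$ of a nonrandom hyperplane. It has a nondegenerate normal limit by {\bf F3}, so the probability of this event tends to zero, uniformly over hyperplanes.
\end{proof}

\vspace{0.6cm}
\noindent{\bf References}
\begin{description}
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In {\it A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it Journal of Time Series Analysis} {\bf 27}, 923--942.
\item Fokianos, K. and Fried, R. (2010). Interventions in INGARCH processes. {\it Journal of Time Series Analysis} {\bf 31}, 210--225.
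\item Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.
\item Kang, J. and Lee, S. (2014). Minimum density power divergence estimator for Poisson autoregressive models. {\it Computational Statistics and Data Analysis} {\bf 80}, 44--56.
\item Kang, J. and Song, J. (2015). Robust parameter change test for Poisson autoregressive models. {\it Statistics and Probability Letters} {\bf 104}, 14--21.
\item Kang, J. and Song, J. (2019). A robust approach for testing parameter change in Poisson autoregressive models. arXiv:1908.11466.
\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.\ Mises tests. {\it Annals of Mathematical Statistics} {\bf 30}, 420--447.
\item Muler, N. and Yohai, V. J. (2008). Robust estimates for GARCH models. {\it Journal of Statistical Planning and Inference} {\bf 138}, 2918--2940.
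\item Pitman, J. and Yor, M. (1996). Decomposition at the maximum for excursions and bridges of one-dimensional diffusions. In {\it It\^o's Stochastic Calculus and Probability Theory}, 293--310. Springer.
\item Pitman, J. and Yor, M. (1999). The law of the maximum of a Bessel bridge. {\it Electronic Journal of Probability} {\bf 4}, paper 15, 1--35.
\item {\it Robust tests for parameter change in conditionally heteroscedastic time series models} (2025). Preprint, arXiv:2512.12946.
\item Ylvisaker, D. (1977). Test resistance. {\it Journal of the American Statistical Association} {\bf 72}, 551--556.
\item Yohai, V. J. and Zamar, R. H. (1997). Optimal locally robust M-estimates of regression. {\it Journal of Statistical Planning and Inference} {\bf 64}, 309--323.
\end{description}

\end{document}
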